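# Online Contract Design with GenAI Creators: A Corrected Regret Theorem and a Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Zheng, Wu and Chen study a platform that learns a $d$-parameter contract for creators who may use generative AI (GenAI), subject to a quality constraint. Their main theorem states that an action pruning algorithm has regret $O(T^{d/(d+1)})$. As printed, the theorem is false for every $d\ge2$. We prove the same bound for a simpler algorithm, under two premises that their proof sketch uses without stating: the quality threshold is known, and the grid of contracts contains a feasible one whose loss is at most proportional to the grid step. Examples show that neither premise can simply be dropped. The proof rests on one observation. Once the reward for human content is fixed, the *number* of GenAI submissions determines what every creator submits, so one dimension disappears from the bandit problem.

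## 1 INTRODUCTION

A content platform pays creators according to a posted contract, and each creator chooses between working by hand and using GenAI. Liu et al. [9] propose contracts with $d-1$ parameters for human content and one parameter for GenAI content. The platform learns these parameters over $T$ rounds. It is charged a penalty $\Delta$ whenever total quality falls below a threshold. Theorem 1 of [9] states that, for rewards that are $L$-Lipschitz in their parameters, the expected regret of their algorithm is

$$
O\left((3\Delta)^{\frac1{d+1}}\left(d^{-\frac d{d+1}}+d^{\frac1{d+1}}\right)(LT)^{\frac d{d+1}}\right). \tag{1}
$$

This is a better rate than the usual $T^{(d+1)/(d+2)}$ for Lipschitz bandits in dimension $d$. The sketch in [9] attributes the gain to discarding contracts that violate the quality constraint. That cannot suffice, since every contract may satisfy the constraint. We show that the printed theorem is in fact false, so no proof of it as stated is possible.

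The bound (1) can still be obtained, for a different reason. Fix the reward for human content and vary the reward for GenAI content. The $n$ creators then respond in at most $n+1$ ways, and the platform needs only the cheapest contract for each response. What remains is a bandit problem of dimension $d-1$, whose usual rate is $T^{d/(d+1)}$.

Our results are the following.

- **A short proof of the bound.** Given a known threshold and a discretization error of order $L$ times the grid step, our algorithm achieves (1) for all $d\ge1$ and $T\ge3\Delta d/L$. There is no logarithmic factor, and the constant is absolute once $\Delta\ge n^2/L$ (Theorem 1). The proof uses one elementary lemma and the textbook bound for finite-armed bandits.
- **A case in which the premises hold.** Both follow, on fine enough grids, when a creator's profit is Lipschitz in the parameters and in effort, and strictly increases with effort up to some level above all budgets (Proposition 1).
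- **Counterexamples for $d\ge2$.** The algorithm of [9] can have regret $\Omega(T^{(d+1/4)/(d+1)})$ even when both premises hold. Without the discretization premise, algorithms confined to a random grid can have linear regret. Without the threshold, every algorithm can (Proposition 2).

## 2 PRELIMINARIES

### 2.1 Online Contract Design

We use the model of [9], writing $y$ for the parameter called $z^{h\prime}$ there.

**Content Creation.** Creator $i\in\{1,\dots,n\}$ has a fixed private budget $z_i\in[0,1]$. Manual effort $z\le z_i$ yields quality $g(z)$, where $g$ is increasing. GenAI costs effort $\hat z>0$ and yields quality $g(z^h)$, where $z^h>\hat z$. It is available to creator $i$ if $\hat z\le z_i$.

**Contract.** A contract is a pair $a=(x,y)\in[-1,1]^{d-1}\times[0,1]$. It pays $f(q;x)$ for human content of quality $q$. Manual effort $z$ therefore earns the profit

$$
\phi_x(z)=f(g(z);x)-z .
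$$

GenAI content is paid $\phi_x(y)+\hat z$, so it earns the profit $\phi_x(y)$.

**Creator.** Each creator maximizes her profit in the current round. As in [9], best responses exist and are deterministic. Ties between manual efforts are broken by a rule depending only on $i$ and $x$. A tie between the two methods goes to manual work.

**Platform.** The platform observes the method, quality, payment and revenue of each submission. Revenues lie in $[0,1]$ and are drawn independently across creators and rounds. Their unknown distributions depend on the creator and the quality.

### 2.2 Problem Formulation

Let $Q(a)$ be the total quality under contract $a$, and let $u(a)$ be the expected total revenue minus the total payment. Let $Q^*$ be the sum of the best qualities that the individual creators can achieve. For a given $\alpha\in(0,1)$, call $a$ *feasible* if $Q(a)\ge(1-\alpha)Q^*$. We suppose that a feasible contract exists, and write $u^*$ for the supremum of $u$ over feasible contracts. The expected regret [9, Eq. (4)] is

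$$
\mathfrak R_T=\mathbb E\sum_{t=1}^T
\begin{cases}
u^*-u(a_t), & a_t\text{ feasible},\\
\Delta, & \text{otherwise}.
\end{cases}
$$

In [9] the penalty is a sufficiently large constant. We take $\Delta\ge u^*-u(a)$ for every feasible $a$, so that no round costs more than $\Delta$.

### 2.3 Design Challenges

**Discarding Infeasible Contracts Is Not Enough.** The sketch in [9] uses a grid of step $\delta=\Theta(T^{-1/(d+1)})$ with $K=\delta^{-d}$ contracts, of which a fraction $\beta$ is infeasible. It bounds the regret by the order of

$$
\sqrt{(1-\beta)KT\log T}+\beta\Delta K+\delta LT, \tag{2}
$$

and takes $1-\beta=4\Delta^2K/(T\log T)$ as the worst case. However, the stationary value of $1-\beta$ is the reciprocal of this number, which exceeds $1$ for large $T$. The maximum is therefore at $\beta=0$, where the first term has order $T^{(2d+1)/(2d+2)}\sqrt{\log T}$.

**Two Unstated Premises.** The second term of (2) supposes that one trial reveals whether a contract is feasible, which requires knowing $Q^*$. The third supposes that some feasible grid contract is nearly optimal. Neither follows from the Lipschitz continuity of $f$. We state both in Sec. 4.

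## 3 CONTRACT DESIGN

The algorithm relies on the following property of best responses.

**Lemma 1.** *If $(x,y)$ and $(x,y')$ attract the same number of GenAI submissions, then each creator uses the same method and produces the same quality under both.*

*Proof.* The best manual effort of creator $i$, and its profit $v_i(x)$, do not depend on $y$. The set of GenAI users is

$$
\{i:\ \hat z\le z_i,\ v_i(x)<\phi_x(y)\}.
$$

This set grows with the number $\phi_x(y)$, so the sets for $y$ and $y'$ are nested. Nested finite sets of equal size coincide. □

**Step 0: Discretization.** Choose finite sets $X\subset[-1,1]^{d-1}$ and $Y\subset[0,1]$. An *$N$-grid* is obtained by cutting every axis into $N$ equal intervals and taking one point from each cell of $[-1,1]^{d-1}$ and of $[0,1]$. It has $|X|=N^{d-1}$ and $|Y|=N$, and its cells have sides at most $2/N$.

**Step 1: Action Pruning.** Responses are deterministic, so one trial reveals the quality and the payment of a contract exactly. By Lemma 1, contracts with the same $x$ and the same number of GenAI submissions differ only in what they pay. We keep the cheapest.

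**Step 2: Learning the Revenue.** We run MOSS, the upper confidence bound (UCB) algorithm of Audibert and Bubeck [2], on the remaining contracts.

> **Algorithm 1: Keep the Cheapest**
>
> 1. Post each $a\in X\times Y$ once. Record its total quality, its total payment, and its number $k(a)$ of GenAI submissions.
> 2. Discard the infeasible contracts. Group the others by the pair $(x,k(a))$, and keep one contract of least total payment from each group.
> 3. Run MOSS on the kept contracts for the remaining rounds, with realized profit as the reward.

## 4 THEORETICAL ANALYSIS

### 4.1 Regret Upper Bound

Define the discretization error

$$
\varepsilon=u^*-\max\{u(a):a\in X\times Y\text{ feasible}\},
$$

with $\varepsilon=\infty$ if the grid has no feasible contract. The first assumption below is the one stated in [9]. The other two are the premises behind (2), and only these two enter our proof.

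**Assumption 1 (Lipschitz Rewards).** *$|f(q;x)-f(q;x')|\le L\|x-x'\|_\infty$ for all $q,x,x'$.*

**Assumption 2 (Known Threshold).** *The platform knows $Q^*$ by the time it has posted each grid contract once.*

**Assumption 3 (Discretization Error).** *The $N$-grid in use satisfies $\varepsilon\le2L/N$.*

Assumption 2 holds if $Q^*$ is an input. It also holds if some grid contract is known to attain $Q^*$, since $Q^*$ is then the largest total quality observed.

We use the following standard result, rescaled from the case $\sigma=1$.

**Fact** ([8, Theorem 9.1]). *On a bandit with $m$ arms and $\sigma$-subgaussian noise, the expected regret of MOSS over $H$ rounds is at most $39\sigma\sqrt{mH}$ plus the sum of the arms' suboptimality gaps.*

**Theorem 1 (Regret Upper Bound).** *Under Assumption 2, for any finite $X$ and $Y$, Algorithm 1 satisfies*

$$
\mathfrak R_T\le 2\Delta|X||Y|+\varepsilon T+28n\sqrt{|X|T}. \tag{3}
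$$

*In particular, let $d\ge1$ and $T\ge3\Delta d/L$, and put $\delta=\left(\frac{3\Delta d}{LT}\right)^{\frac1{d+1}}$ and $N=\lfloor1/\delta\rfloor$. On an $N$-grid satisfying Assumption 3,*

$$
\mathfrak R_T\le\left(5+\frac{17n}{\sqrt{\Delta L}}\right)(3\Delta d)^{\frac1{d+1}}(LT)^{\frac d{d+1}}. \tag{4}
$$

*Proof.* Line 1 costs at most $\Delta|X||Y|$. We may assume that rounds remain after it and that $\varepsilon<\infty$.

By Lemma 1, all contracts in a group have the same expected revenue, so the cheapest is the most profitable. Hence the best kept contract has profit $u^*-\varepsilon$. Since $k(a)\in\{0,\dots,n\}$, at most $2n|X|$ contracts are kept.

All kept contracts are feasible, so Line 3 costs at most $\varepsilon T$ plus the regret of MOSS. The gaps sum to at most $\Delta|X||Y|$. The total revenue is a sum of $n$ independent variables in $[0,1]$, so the noise is $(\sqrt n/2)$-subgaussian by Hoeffding's lemma. The Fact now gives (3), because

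$$
39\cdot\frac{\sqrt n}{2}\cdot\sqrt{2n|X|T}\le28n\sqrt{|X|T}.
$$

For (4), put $B=\delta LT=(3\Delta d)^{\frac1{d+1}}(LT)^{\frac d{d+1}}$. Then $\delta^{-d}=B/(3\Delta d)$. Since $\delta\le1$, we have $1/(2\delta)\le N\le1/\delta$. Therefore

$$
2\Delta N^d\le B,\qquad \varepsilon T\le4B,\qquad N^{d-1}T\le\delta^{-d}\cdot\delta T\le\frac{B^2}{3\Delta L}.
$$

Substitute these into (3) and use $28/\sqrt3<17$. □

When $\Delta\ge n^2/L$, the right side of (4) is at most $22$ times the expression in (1). Our $\delta$ is the one chosen in the sketch of [9]; their theorem statement omits $L$ from it. The proof needs no monotonicity or continuity of revenue, and no unimodality of quality.

### 4.2 A Sufficient Condition for the Assumptions

The discussion of effort degradation in [9, Sec. 2.3] considers contracts under which a creator's profit increases with effort. In a strict, Lipschitz version of that setting, the two premises can be derived.

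**Proposition 1.** *Let $\max_i z_i<\bar z\le1$. Suppose that Assumption 1 holds with constant $L_0$, and that every $\phi_x$ is strictly increasing and $L_0$-Lipschitz on $[0,\bar z]$. Suppose also that distinct points of $\{0,z_1,\dots,z_n,\bar z\}$ are more than $2/N$ apart. Then every $N$-grid satisfies Assumptions 2 and 3 with $L=2nL_0$.*

The proof is in Appendix A.1. The proposition does not cover the whole sigmoid-polynomial family used as an example in [9], since that family contains constant rewards.

## 5 COUNTEREXAMPLES

Theorem 1 departs from the printed theorem in its algorithm and in Assumptions 2 and 3. We show that each departure addresses a real failure.

The algorithm of [9] has two stages. The first retains the human-content rewards that maximize the number of submissions better than GenAI, and then estimates $Q^*$. We take this stage to last at most $T/2$ rounds.

The second stage plays the grid contract with the largest index $\hat\mu+\sqrt{\gamma\log T/m}$. Here $\hat\mu$ is the contract's average profit, $m$ is its number of plays, and unplayed contracts have infinite index. This stage prunes only after seeing quality below $1-\alpha$ times the estimate of $Q^*$.

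**Proposition 2.** *Fix $d\ge2$, $\Delta\ge1$ and $\gamma>0$. Each of the following occurs with one creator, noiseless revenue, and rewards satisfying Assumption 1.*

*(a) On a fixed instance satisfying Assumptions 2 and 3, the algorithm of [9] with step $\delta=\Theta(T^{-1/(d+1)})$ has regret $\Omega\big(T^{(d+1/4)/(d+1)}\big)$. On another such instance, with sigmoid-polynomial rewards, it has regret $\Omega\big(T^{d/(d+1)}\log T\big)$.*

*(b) On a fixed instance with $Q^*$ known, if the points of $X$ are drawn uniformly from their cells, every algorithm that takes $x$ from $X$ has regret $\Delta T$.*

*(c) There are two instances, both satisfying Assumption 3 for all $N\ge4$, such that every algorithm that is not given $Q^*$ has regret at least $3T/64$ on one of them.*

The proof is in Appendix A.2.

## 6 RELATED WORK

### 6.1 Creator Economy

Zhu et al. [12] introduced online contract learning for the creator economy. Assuming Lipschitz responses, they obtained the exponent $(d+1)/(d+2)$ for feature-based contracts. Their algorithms begin by posting grid contracts to observe the deterministic content, as our Line 1 does. Liu et al. [9] introduced the GenAI contract, the constrained regret, the pruning of infeasible contracts, and the bound (1). We know of no argument for (1) in this model other than their sketch. Relative to these works, our new step is the grouping justified by Lemma 1.

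### 6.2 Learning for Contract Design

Finding the cheapest contract for each response, and then optimizing over responses, is the classical method of Grossman and Hart [4]. Ho et al. [5] cast repeated contract design as a bandit problem. Zhu et al. [11] explained why discontinuous best responses can defeat a uniform grid. Bacchiocchi et al. [3] learn contracts by approximately identifying best-response regions.

Two recent papers also gain by reducing dimension. For binary actions, Poiani et al. [10] keep the cheapest contract for each incentive level and then run a finite-armed bandit. For $m$ outcomes, Ai et al. [1] obtain regret $\widetilde O(T^{m/(m+1)})$ by removing a common payment shift and reparametrizing the response map. Both handle discontinuities without an analogue of Assumption 3, in models with no quality constraint. Our reduction is more elementary because responses here are observed exactly.

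### 6.3 Continuum-Armed Bandit

Running a finite-armed algorithm on a uniform grid is standard; see Kleinberg [6] and Kleinberg et al. [7]. The removal of the logarithm from the finite-armed bound is due to Audibert and Bubeck [2]. The last two terms of (3) are this standard trade-off in dimension $d-1$.

## 7 CONCLUSION

The regret theorem of [9] fails as printed. Its bound holds for Algorithm 1 when the quality threshold is known and the grid approximates the constrained optimum. The GenAI parameter adds only a one-time cost for trying each grid contract, because it selects among at most $n+1$ responses. We do not claim that the resulting rate is optimal.

## A PROOF

### A.1 Proof of Proposition 1

A creator who works by hand spends her whole budget. For $y\le\bar z$, creator $i$ uses GenAI exactly when $\hat z\le z_i<y$. The points $0,z_1,\dots,z_n,\bar z$ cut $[0,\bar z]$ into intervals of the form $(p,p']$, with $0$ added to the first. While $y$ stays in one interval, the submissions depend on neither $x$ nor $y$.

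Let $(x,y)$ be feasible. We may assume $y\le\bar z$. Indeed, clipping the GenAI profit to $[\phi_x(0),\phi_x(\bar z)]$ changes no choice and raises no payment that is actually made. By continuity, the clipped value is attained on $[0,\bar z]$.

The interval containing $y$ is longer than $2/N$. It therefore contains a closed interval of length $2/N$ that includes $y$, and this in turn contains a whole cell. Let $y'\in Y$ be the point of that cell, and choose $x'\in X$ with $\|x-x'\|_\infty\le2/N$.

The contract $(x',y')$ induces the same submissions as $(x,y)$, so it is feasible and has the same expected revenue. Each payment changes by at most $4L_0/N$. Hence $\varepsilon\le4nL_0/N=2L/N$, which is Assumption 3.

At $y=\min\{z^h,\bar z\}$, every creator produces her best quality. By the same argument, some grid contract attains $Q^*$. This gives Assumption 2. □

### A.2 Proof of Proposition 2

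Take $n=1$, $\hat z=1/32$, $z^h=1/16$, $\alpha=1/2$, and a budget $z_1\ge1/4$. Quality $q$ brings revenue exactly $(1+q)/2$. Except in the sigmoid-polynomial instance, take $g(z)=z$ and

$$
f(q;x)=s(x)\min\{q,h(x)\},
$$

where $s(x)\in[2,3]$ and $h(x)\in[1/8,1/4]$ are Lipschitz. Then Assumption 1 holds and $Q^*=z_1$. The function $\phi_x$ has its unique maximum on $[0,1]$ at $h(x)$, so the creator always works by hand. Thus

$$
Q(x,y)=h(x),\qquad u(x,y)=\tfrac12-\left(s(x)-\tfrac12\right)h(x).
$$

**Part (a).** Let $s=2+x_1^2$ and $h=z_1=1/4$. Every contract attains $Q^*$ and has gap $u^*-u=x_1^2/4$. Assumptions 1–3 hold with $L=1$.

All contracts yield the same quality, so the algorithm of [9] discards none. It runs its index rule on $K=\Theta(\delta^{-d})$ contracts for $H\in[T/2,T]$ rounds. Put $M=H/K-1=\Theta(1/\delta)$ and $c=\gamma\log T$. Take $T$ large enough that $c\ge1$ and $M\ge16$.

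Let $m_a$ be the final number of plays of $a$ in this stage. Some contract is played at least $M+1$ times. At its last play its index is at most $u^*+\sqrt{c/M}$, and this is the largest index in that round. The index of any $a$ in that round is at least $u(a)+\sqrt{c/m_a}$. Hence

$$
\frac1{\sqrt{m_a}}\le\frac{u^*-u(a)}{\sqrt c}+\frac1{\sqrt M}\qquad\text{for every grid contract }a. \tag{5}
$$

Consider the contracts with $M^{-1/4}\le x_1\le2M^{-1/4}$. Their gaps lie between $M^{-1/2}/4$ and $M^{-1/2}$, so (5) gives $m_a\ge M/4$. There are $\Omega(KM^{-1/4})$ of them, since $\delta=o(M^{-1/4})$. The regret is therefore

$$
\Omega\left(KM^{-1/4}\cdot M\cdot M^{-1/2}\right)=\Omega\left(TM^{-3/4}\right)=\Omega\left(T^{\frac{d+1/4}{d+1}}\right).
$$

For the second instance, take

$$
f(q;x)=\operatorname{sigmoid}\Big(\sum_{j=1}^{d-1}x_jq^{j-1}\Big),\qquad g(z)=\frac12+\frac z{2d^2},
$$

and give $Q^*$ as an input. The slope of $f$ in $q$ is at most $d^2/8$, so every $\phi_x$ is strictly decreasing. The creator always submits manual content of quality $1/2$. Every contract is feasible and $u$ is Lipschitz, so Assumptions 1–3 hold for a constant $L$.

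Again nothing is discarded, and (5) applies. All gaps are at most $1$, so every contract has $m_a\ge\min\{c,M\}/4=\Omega(\log T)$. The $\Omega(K)$ contracts with all $x_j\ge0$ have gap at least $\operatorname{sigmoid}(0)-\operatorname{sigmoid}(-1)>0$. The regret is $\Omega(K\log T)=\Omega(T^{d/(d+1)}\log T)$.

**Part (b).** Let $s=2$, $h=(2-|x_1|)/8$ and $z_1=1/2$. A contract is feasible exactly when $x_1=0$. Almost surely no point of $X$ has this property, so every round costs $\Delta$.

**Part (c).** Keep $s$ and $h$ from part (b), and let $z_1$ be $1/4$ or $3/8$. In both instances $u=\frac18+\frac3{16}|x_1|$. In the first, every contract is feasible and the optimum is at $|x_1|=1$. In the second, the feasible contracts are those with $|x_1|\le1/2$, and the optimum is at $|x_1|=1/2$.

For $N\ge4$, each instance has a feasible grid contract whose first coordinate is within $4/N$ of an optimal one. So Assumption 3 holds with $L=1$.

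The two instances produce identical observations, so an algorithm's choices have the same distribution in both. A round with $|x_1|\le1/2$ costs at least $3/32$ in the first. Any other round costs $\Delta\ge1$ in the second. The two regrets sum to at least $3T/32$. □
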